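# A Short Analysis of Federated Submodular Maximization with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FDP-Greedy maximizes a decomposable submodular function over data held by clients who do not trust the server. We give a short, self-contained proof of its privacy, utility, and complexity guarantees. The utility analysis is a single exponential-moment inequality, which yields the bound both in expectation and with high probability. It needs no union bound over solutions, normal approximation, or conditioning on successful rounds. The original utility bound is false for some parameters, so it cannot be proved verbatim. We prove it for all parameters with an explicit correction factor, and show that this factor is necessary up to a constant. The factor equals one for small sampling rates, including the original default setting.

**CCS CONCEPTS:** Theory of computation → Approximation algorithms analysis.

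**KEYWORDS:** submodular maximization, differential privacy, federated computation

## 1 INTRODUCTION

In federated computation, data stay with their owners, and a server learns only the answers to its queries. Many tasks in this setting are instances of submodular maximization. For example, several organizations may wish to choose $k$ of $m$ facility sites without revealing where their users live.

The FDP-Greedy algorithm of [1] handles such tasks for $n$ tuples held by $l$ clients. Each client estimates marginal gains from a sample of rate $\gamma$ and adds Laplace noise. The server then selects items greedily. The main theorem of [1], Theorem 4.4, asserts that the algorithm is $(\varepsilon,\delta)$-differentially private, has complexity $O(nmk\gamma)$, and attains utility $(1-1/e)\mathsf{OPT}-O(B)$, where

$$B=\frac{k^{3/2}}{\gamma}\left(\sqrt{n\ln m}+\frac{\sqrt{lm}}{\varepsilon}\right).$$

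The utility argument in [1] has four stages. It controls sampling errors by a union bound over $m^k$ sets, approximates the total noise by a normal variable, runs a recurrence on expectations assuming that all estimates are accurate, and collects the failure probabilities. The resulting success probability, $0.994^k-2k/m$, decays with $k$. There is also a gap: the noise estimate is obtained for one query but is applied to all queries of a round at once.

**Our Results.** We bound an exponential moment of the final error directly, so we never need all estimates to be accurate. Sampling and noise contribute one factor each, and the bounds for successive rounds multiply. The resulting additive error is at most

$$15\max\{1,\rho\}\cdot B,\qquad \rho=\gamma\kappa\ln m,$$

both in expectation and with probability at least $1-m^{-k}$. Under advanced composition, $\kappa$ depends only on $\varepsilon$ and $\delta$. Factors of this kind are suppressed in [1] (see its footnote 1).

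Thus we obtain the claimed bound, with an absolute constant, whenever $\rho\le1$. For fixed $\varepsilon,\delta$ and an arbitrary sampling rate, we obtain it up to a factor $O(1+\gamma\ln m)$. No proof can remove this factor, because the algorithm incurs the larger error on a simple instance. Our contributions are:

- We prove all three guarantees of FDP-Greedy using only Hoeffding's lemma and the inequalities of Jensen and Markov. The proof also saves a factor $\sqrt k$ in the sampling error. (Section 4.1)
- We show that the original bound fails in general and that our correction has the right order. (Section 4.2)

## 2 RELATED WORK

**Submodular Maximization.** The greedy recurrence is due to Nemhauser et al. [11]. Its tolerance of additive errors is well known; see Streeter and Golovin [15]. Bounding a maximum by a sum of exponentials is also standard [3, Section 2.5]. Our utility proof combines these two ideas, and we claim neither as new.

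**Differentially Private Submodular Optimization.** Gupta et al. [6] and Mitrovic et al. [10] analyzed private greedy selection with a trusted curator. Ghazi et al. [5] used subsampling to obtain pure privacy in that model. The closest work to ours is [1], which supplies the algorithm and the only earlier analysis of it that we know. Rafiey [12] studied federated submodular maximization with secure aggregation in place of differential privacy.

**Privacy Accounting.** Amplification by subsampling [2, 9] and the composition bound we need [4] are known results; see Steinke [14] for an exposition. We include their short proofs, whereas [1] cites them. The use of Hoeffding's lemma to bound the mean privacy loss follows Rogers and Steinke [13]. Our counterexample is a packing argument in the style of Hardt and Talwar [7].

## 3 PRELIMINARIES

**Submodular Maximization.** Let $V$ be a set of $m\ge2$ items, and let $1\le k\le m$. Each tuple $x$ has a monotone submodular function $f_x:2^V\to[0,1]$ with $f_x(\emptyset)=0$. For a data set $D$ of $n$ tuples, put $f_D=\sum_{x\in D}f_x$ and $\mathsf{OPT}=\max_{|S|\le k}f_D(S)$. The marginal gains are

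$$q_x(v,S)=f_x(S\cup\{v\})-f_x(S)\in[0,1],\qquad q_D(v,S)=\sum_{x\in D}q_x(v,S).$$

**Federated Submodular Maximization.** The data set is partitioned into nonempty parts $D_1,\dots,D_l$, one for each client. The *transcript* is the sequence of all messages sent by the clients.

**Differential Privacy.** A protocol is $(\varepsilon,\delta)$-differentially private if

$$\Pr\nolimits_D[R]\le e^\varepsilon\Pr\nolimits_{D'}[R]+\delta\tag{1}$$

for every measurable set $R$ of transcripts and all $D,D'$ that differ in one tuple. This protects each client from the server. It also covers the output, which is a function of the transcript.

We use Hoeffding's lemma [8]: if $\xi$ takes values in an interval of length $c$, then

$$\mathbb E\,e^{s(\xi-\mathbb E\xi)}\le e^{s^2c^2/8}\quad\text{for all real }s.\tag{2}$$

Indeed, the logarithm of the left side and its derivative vanish at $s=0$. Its second derivative is the variance of a distribution on an interval of length $c$, and so is at most $c^2/4$. Appendix B.3 derives the following standard fact from (2).

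**Lemma 3.1 (Composition [4]).** *Suppose that, given any earlier messages, each message has positive densities $p$ under $D$ and $p'$ under $D'$, with $|\ln(p/p')|\le\eta$. Suppose also that $p=p'$ outside a fixed set of at most $N$ positions. Then (1) holds with either*

$$\varepsilon=N\eta,\quad\delta=0\qquad\text{(basic composition)},\tag{3}$$

$$\varepsilon=N\eta^2/2+\eta\sqrt{2N\ln(1/\delta)},\quad0<\delta<1\qquad\text{(advanced composition)}.\tag{4}$$

## 4 OUR ANALYSIS

We first establish the guarantees of FDP-Greedy and then show why the utility bound needs a correction.

### 4.1 The FDP-Greedy Algorithm

**Algorithm Description.** The algorithm of [1] has parameters $\gamma\in(0,1]$ and $\varepsilon_0>0$. It starts from $S_0=\emptyset$ and returns $S_k$. Round $i$ has two steps.

1. For each $v\notin S_{i-1}$, each client keeps each of its tuples with probability $\gamma$. It sends the sum of $q_x(v,S_{i-1})$ over the kept tuples, plus Laplace noise of density $\frac{\varepsilon_0}{2}e^{-\varepsilon_0|y|}$. All these random choices are fresh and independent.
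2. The server totals the answers for each item and forms $S_i$ by adding the item with the largest total. Ties are broken in a fixed order.

**Theoretical Analysis.** We begin with privacy. Put

$$\eta=\ln\bigl(1+\gamma(e^{\varepsilon_0}-1)\bigr),$$

which is called $\varepsilon_0'$ in [1]. Given the earlier messages, changing one tuple affects only its owner's answers, of which there are at most $mk$. Consider one such answer. Let $a,a'\in[0,1]$ be the tuple's two possible contributions, and let $g$ be the density of the answer when the tuple is left out. Then

$$p(y)=(1-\gamma)g(y)+\gamma g(y-a),\qquad p'(y)=(1-\gamma)g(y)+\gamma g(y-a').$$

Since $g$ is a mixture of shifted Laplace densities, the numbers $g(y)$, $g(y-a)$, and $g(y-a')$ are within a factor $e^{\varepsilon_0}$ of one another. The smallest of them is at most $p'(y)$. Hence

$$p(y)-p'(y)=\gamma\bigl(g(y-a)-g(y-a')\bigr)\le\gamma(e^{\varepsilon_0}-1)\,p'(y).$$

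By symmetry,

$$|\ln(p/p')|\le\eta,\tag{5}$$

so Lemma 3.1 applies with $N=mk$.

For utility, define the *shortfall* $\Lambda=(1-1/e)\mathsf{OPT}-f_D(S_k)$. One inequality controls both its mean and its tail.

**Lemma 4.1.** *Let $L=\ln m$, $\alpha=\sqrt{nL}+\sqrt{L(l+L)}/\varepsilon_0$, and $t=L/\alpha$. Then*

$$\mathbb E\,e^{t\gamma\Lambda}\le m^{4k}.$$

Appendix B.1 gives the proof.

To express the result in terms of $\varepsilon$, define

$$\kappa=\frac{\varepsilon}{\eta\sqrt{mk}},\qquad\rho=\gamma\kappa\ln m.$$

Under advanced composition, solving (4) gives $\kappa=\bigl(\sqrt{\ln(1/\delta)}+\sqrt{\ln(1/\delta)+\varepsilon}\bigr)/\sqrt2$. Under basic composition, $\kappa=\sqrt{mk}$.

**Theorem 4.2.** *For all $\varepsilon_0>0$ and $\gamma\in(0,1]$, FDP-Greedy is $(\varepsilon,\delta)$-differentially private, where $(\varepsilon,\delta)$ is given by either (3) or (4) with $N=mk$. For every $D$, the bound*

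$$\Lambda\le\frac{15k}{\gamma}\left(\sqrt{n\ln m}+\rho\,\frac{\sqrt{klm}}{\varepsilon}\right)\le15\max\{1,\rho\}\cdot B\tag{6}$$

*holds both in expectation and with probability at least $1-m^{-k}$. The expected number of evaluations of the functions $f_x$ is at most $2nmk\gamma$.*

Appendix B.2 deduces the theorem from Lemma 4.1.

The default parameters of [1] are $\gamma=0.01$, $\varepsilon=2$, and $\delta=n^{-1.5}$, and its data sets have $n\le704{,}738$ and $m\le2{,}675$. Advanced composition then gives $\rho<0.6$, so (6) yields the original bound without correction.

### 4.2 Necessity of the Correction

The factor $\rho$ is needed even for one client and one round.

**Proposition 4.3.** *Fix $\varepsilon>0$ and $\delta\in(0,1)$. For every sufficiently large $m$, there is a maximum coverage instance with $k=l=1$ and the following property. For every $\gamma\in(0,1]$, if $\varepsilon_0$ is chosen to satisfy (4) with $N=m$, then $\Lambda\ge\rho B/4$ both in expectation and with probability at least $1-m^{-1/2}$.*

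The instance is constructed in Appendix B.4. Together with Theorem 4.2, it settles the range of the original claim. For fixed $\varepsilon,\delta$ under advanced composition, the error is $O(B)$ uniformly over instances if and only if $\gamma\ln m$ stays bounded.

## 5 CONCLUSION

A single exponential moment gives the utility guarantee of FDP-Greedy, with explicit constants and a failure probability that decreases with $k$. The analysis recovers the theorem of [1] up to a necessary correction. We have not addressed the lazy-forward and permute-and-flip heuristics of [1], for which that paper claims no general approximation guarantee.

## A LIST OF FREQUENT NOTATIONS

| Symbol | Description |
|---|---|
| $n,m,l,k$ | Numbers of tuples, items, clients, and rounds |
| $\gamma,\varepsilon_0$ | Sampling rate and inverse noise scale |
| $\eta$ | Privacy parameter of one answer |
| $\Lambda$ | Shortfall $(1-1/e)\mathsf{OPT}-f_D(S_k)$ |
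| $B$ | Additive error claimed in [1] |
| $L,\kappa,\rho$ | $\ln m$, $\ \varepsilon/(\eta\sqrt{mk})$, and $\gamma\kappa L$ |

## B OMITTED PROOFS

### B.1 Proof of Lemma 4.1

*Proof.* Condition on everything before round $i$, and abbreviate $q(v)=q_D(v,S_{i-1})$. Write the server's total for $v$ as $\gamma q(v)+Z_v$. The errors $Z_v$ are independent. Each is a sum of independent terms: $n$ centered variables with ranges of length at most one, and $l$ Laplace variables. We have $t^2\le L/n$ and $t^2/\varepsilon_0^2\le L/(l+L)$. Therefore (2) and the Laplace moment generating function give

$$\mathbb E\,e^{\pm tZ_v}\le e^{nt^2/8}\left(1-t^2/\varepsilon_0^2\right)^{-l}\le e^{L/8}(1+L/l)^l\le m^{3/2}.$$

Let $u\notin S_{i-1}$ maximize $q$, let $w$ be the selected item, and put $r_i=q(u)-q(w)\ge0$. Since $w$ has the largest total, $\gamma r_i\le Z_w-Z_u$. Thus

$$\mathbb E\,e^{t\gamma r_i}\le\sum_{v\notin S_{i-1}}\mathbb E\,e^{t(Z_v-Z_u)}\le1+(m-1)m^3\le m^4.$$

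This holds for every history, so unconditionally $\mathbb E\,e^{t\gamma(r_1+\dots+r_k)}\le m^{4k}$.

It remains to check that $\Lambda\le\sum_i r_i$. Let $G_i=\mathsf{OPT}-f_D(S_i)$. Adding an optimal set to $S_{i-1}$ gains at least $G_{i-1}$ by monotonicity, and at most $kq(u)$ by submodularity. Hence

$$G_i=G_{i-1}-q(u)+r_i\le(1-1/k)G_{i-1}+r_i.$$

Iterating from $G_0=\mathsf{OPT}$ gives $\Lambda=G_k-\mathsf{OPT}/e\le\sum_i r_i$. □

### B.2 Proof of Theorem 4.2

*Proof.* Privacy follows from (5) and Lemma 3.1.

Applying the inequalities of Jensen and Markov to Lemma 4.1 gives

$$\mathbb E\Lambda\le4k\alpha/\gamma,\qquad\Pr[\Lambda>5k\alpha/\gamma]\le m^{-k}.$$

We now substitute for $\varepsilon_0$. If $n<L$, then $\Lambda\le n\le\sqrt{nL}$ and (6) is immediate. Otherwise $l+L\le2n$. We also have $l+L\le3lL$, because $l\ge1$ and $L\ge1/2$. From $\varepsilon_0\ge1-e^{-\varepsilon_0}$ we get

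$$\frac1{\varepsilon_0}\le1+\frac1{e^{\varepsilon_0}-1}=1+\frac{\gamma}{e^\eta-1}\le1+\frac\gamma\eta.$$

Consequently,

$$\alpha\le\sqrt{nL}+\sqrt{2nL}+\frac{\gamma L\sqrt{3l}}{\eta}\le3\left(\sqrt{nL}+\rho\,\frac{\sqrt{klm}}{\varepsilon}\right),$$

which proves (6).

Each of the at most $mk$ queries keeps $\gamma n$ tuples in expectation, and each kept tuple requires two evaluations. □

*Remarks.* As in [1], complexity is measured in function evaluations. If samples are drawn by geometric skips and we also charge for random draws and messages, the expected cost is $O(nmk\gamma+lmk)$. If clients without data are allowed, the utility proof applies with $\max\{n,l\}$ in place of $n$. This adds at most $15\varepsilon B$ to (6).

### B.3 Proof of Lemma 3.1

*Proof.* The log-likelihood ratio $\Xi$ of the transcript is a sum of at most $N$ terms $\xi=\ln(p/p')\in[-\eta,\eta]$. This gives (3).

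For (4), take expectations under $D$, conditioned on the earlier messages. Each term satisfies $\mathbb E\,e^{-\xi}=\int p'=1$, so (2) with $s=-1$ gives $\mathbb E\xi\le\eta^2/2$. Applying (2) again with $s>0$ and multiplying over the messages gives

$$\mathbb E\,e^{s\Xi}\le e^{N\eta^2(s+s^2)/2}.$$

Markov's inequality with $s=\sqrt{2\ln(1/\delta)/(N\eta^2)}$ yields $\Pr_D[\Xi>\varepsilon]\le\delta$. Outside this event the likelihood ratio is at most $e^\varepsilon$, and (1) follows. □

### B.4 Proof of Proposition 4.3

*Proof.* Here $\kappa$ is a constant and $\eta=\varepsilon/(\kappa\sqrt m)$, whatever the value of $\gamma$. Fix an item $v^*$. Let $D$ consist of $n=\lfloor L/(2\eta)\rfloor=\Theta(\sqrt m\ln m)$ tuples, each covered only by $v^*$. Thus $f_D(S)=n$ if $v^*\in S$, and $f_D(S)=0$ otherwise.

Replace the tuples, one at a time, by tuples that no item covers. Only the answer for $v^*$ is affected, and by (5) its density changes by a factor of at most $e^\eta$ at each step. At the end, all $m$ answers are independent and identically distributed Laplace variables, so $v^*$ wins with probability $1/m$. Therefore

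$$\Pr\nolimits_D[v^*\text{ is selected}]\le e^{n\eta}/m\le m^{-1/2}.$$

It follows that $\Lambda=(1-1/e)n$ with probability at least $1-m^{-1/2}$, and that $\mathbb E\Lambda\ge(1-1/e-m^{-1/2})n$. On the other hand,

$$\rho B=\kappa L\sqrt{nL}+L/\eta=(2+o(1))n.$$

Since $1-1/e>1/2$, both claims hold for large $m$. □

The same construction refutes the original bound under basic composition. With $\gamma=1$ and $\eta=\varepsilon/m$, the shortfall is $\Theta(m\ln m)$, whereas $B=\Theta(\sqrt m\ln m)$.
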